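# LAST-ITERATE AND WINDOW REGRET OF MARKOV JUMP AFFINE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regret that an online learning policy can guarantee in every window of $W$ periods after time $T$ is determined, up to constant factors, for Markov jump affine models with $K\ge6$ observed states. The dimensions and a compact, nondegenerate parameter set are fixed, and the worst case includes the transition matrix and the initial state. For $T\ge K^2$, the minimax regret per period is of order $K/\sqrt{WT}$ when $W\le\sqrt K$, of order $K^{3/4}/\sqrt T$ when $\sqrt K\le W\le T/\sqrt K$, and of order $\sqrt{K/W}$ for longer windows. Hence no policy can guarantee in every period the rate $\sqrt{K/T}$ that is known to hold on average. If every state has self-transition probability at least $1/4$, the single-period rate is $K^{3/4}/\sqrt T$. The lower bounds hold even when the transition matrix is known, and they are attained by the MSPSA policy of Baltaoglu, Tong, and Zhao under its step-size condition. The trade-off between regret and estimation error is also determined up to constants. All results hold for both quadratic regulation and revenue maximization.

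**Index Terms**—Online learning, Markov jump models, last-iterate guarantees, stochastic approximation, minimax lower bounds.

## I. INTRODUCTION

We consider the online learning problem of Baltaoglu, Tong, and Zhao [1], in which an unknown affine map from input to output switches according to an exogenous Markov chain. They introduced a policy called Markovian simultaneous perturbations stochastic approximation (MSPSA) and showed that its regret has the optimal order $\sqrt T$. They also showed that its input converges to the optimal input, and that for any policy the cumulative input error times the cumulative estimation error is at least of order $T$.

For $K$ states, their upper bound is $O(\sqrt{KT})$ for every transition matrix, including those with periodic or transient states. The regret averaged over the horizon is therefore $O(\sqrt{K/T})$. Their convergence theorem has no rate, although their simulations suggest a mean squared error (MSE) of order $1/\sqrt T$.

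A retailer whose accounts are settled daily or monthly needs a guarantee for each day or month. This paper asks how far the results of [1] can be strengthened in that direction. The natural guess is that the average rate $\sqrt{K/T}$ can be delivered in every period after time $T$. We show that this is impossible for every policy, and we find the correct rate for every window length.

### A. Related Work

Regret of order $\sqrt T$ is unavoidable in time-invariant dynamic pricing [3], [4], and in memoryless quadratic control when the optimal input is uninformative [5]. With Markov switching, cumulative regret bounds are known for jump linear systems [6] and for linear bandits with mixing contexts [7]. A cumulative bound does not say how the regret is spread over time.

Liu, Li, Wang, and Yang [8] study guarantees that hold in every round for bandits and episodic reinforcement learning. In their problems, no exogenous state is carried from one round to the next. Han, Jana, and Wu [9] find the minimax risk of predicting the next state of a Markov chain without mixing assumptions. Their rate contains the factor $K^2$, the number of unknown transition probabilities. Our lower bounds have a different source, since they hold with a known transition matrix and $O(K)$ unknown parameters.

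The closest probabilistic work is that of Norris, Peres, and Zhai [10]. They show that a given state is first visited at time $t>K$ with probability at most $K/t$, and at most $\sqrt{2K}/t$ if the chain is reversible and $t\ge4K+4$. Our two hard chains adapt their extremal examples: a pure-birth chain, and a cycle with parallel states that builds on an example of Kozma and Zeitouni. A question of Holroyd on hitting times in an interval is recorded in [10], and Chiclana [11] shows that a bound of order $K/t$ fails for intervals of length $K$. We need an interval bound as an auxiliary tool, and we include a proof (Lemma 1). It uses quadratic variation in the spirit of Aldous and Shepp [12].

Several other ideas are borrowed. The lower bound uses the uninformative input of [3], Assouad's method [16], and the van Trees inequality [15] as in [1], [4]. The treatment of gradient steps taken in a random order follows the idea in [13]. Concentrating exploration at the start is studied in [14].

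### B. Summary of Results

Let every state have self-transition probability at least $\delta\in[0,1/4]$. The choice $\delta=0$ allows all chains, as in [1]. Define $\psi>0$ by

$$\psi^2=\min\left\{1,\ \frac KW,\ \frac KT\left(\sqrt K+\frac{K}{W+\sqrt{\delta T}}\right)\right\}.\tag{1}$$

Under the assumptions of Section II and for $K\ge6$, the smallest regret per period that can be guaranteed in all windows of length $W$ after time $T$ is $\Theta(\psi)$. The constants do not depend on $K$, $T$, $W$, or $\delta$. For $T\ge K^2$, the orders are as follows.

| Window length | All chains | $\delta=1/4$ |
|---|---|---|
| $1\le W\le\sqrt K$ | $K/\sqrt{WT}$ | $K^{3/4}/\sqrt T$ |
| $\sqrt K\le W\le T/\sqrt K$ | $K^{3/4}/\sqrt T$ | $K^{3/4}/\sqrt T$ |
| $W\ge T/\sqrt K$ | $\sqrt{K/W}$ | $\sqrt{K/W}$ |

Thus a guarantee for every period costs a factor $\sqrt K$ over the average rate. A factor $K^{1/4}$ remains when periodicity is excluded, and also when the window is as long as $T/\sqrt K$.

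MSPSA attains all these rates at once, without knowing $K$, $T$, $W$, or $\delta$. This does not follow from its analysis in [1], which counts time by visits to a state. Conditioning on the state occupied at a given calendar time biases the samples previously collected there. We control this bias without a logarithmic loss by combining exchangeability of excursions with a change of measure.

Finally, we complete the trade-off inequality of [1]. If the regret per period may be of order $\rho\in[\psi,1]$, the best achievable MSE for estimating the optimal input is of order $\psi^2\big(1/\rho+\log(e/\psi)\big)$.

## II. PROBLEM FORMULATION

An exogenous Markov chain $s_0,s_1,\dots$ has transition matrix $P=[p_{ij}]$ and an arbitrary initial state. The input $x_t\in\mathbb R^n$ produces the output

$$y_t=A_{s_t}x_t+b_{s_t}+w_t\in\mathbb R^m .$$

Given the whole state path, the noises $w_t$ are independent with zero-mean laws $f_{s_t}$. A policy $\mu$ chooses $x_t$, and also an estimate $\hat x_t$ of the optimal input. It may use $s_0,\dots,s_{t-1}$, the earlier inputs and outputs, and private randomization.

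The observed cost is $\|y_t-y^*\|^2$ for quadratic regulation and $-x_t^\top y_t$ for revenue maximization. Let $\ell_j(x)$ be its mean when $s_t=j$ and $x_t=x$. The stage cost and the optimal input after state $i$ are

$$\mathcal J(i,x)=\sum_jp_{ij}\ell_j(x),\qquad x_i^*=\arg\min_{x\in\mathbb R^n}\mathcal J(i,x).$$

We state the assumptions for regulation. Section IV gives the changes for revenue maximization.

**Assumption 1.** Every $(A_j,b_j)$ lies in a fixed compact set $\Theta_0$ of pairs $(A,b)$ with $A$ of full column rank. Every $x_i^*$ lies in a known compact convex set $\Pi$. Every noise coordinate has fourth moment at most $\sigma_w^4$ in every state, where $\sigma_w>0$.

The next assumption excludes degenerate parameter sets. It is used only for lower bounds.

**Assumption 2.** The set $\Theta_0$ has an interior point $(A,b)$ whose single-state optimal input $x^0$ is in the interior of $\Pi$.

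Let $\mathcal C_{K,\delta}$ be the class of instances that satisfy Assumption 1, have at most $K$ states, and have $p_{ii}\ge\delta$ for all $i$. Throughout, $K,T,W$ are positive integers and $0\le\delta\le1/4$. The worst-case *window regret* is

$$\bar{\mathcal R}^\mu_{T,W}=\sup_{\mathcal C_{K,\delta}}\ \sup_{t\ge T}\ \frac1W\sum_{u=t+1}^{t+W}\mathbb E\big[\mathcal J(s_{u-1},x_u)-\mathcal J(s_{u-1},x^*_{s_{u-1}})\big].$$

The *input-MSE* $\bar{\mathcal E}^\mu_{T,W}$ and the *estimation-MSE* $\hat{\mathcal E}^\mu_{T,W}$ are defined in the same way, with summands $\mathbb E\|x_u-x^*_{s_{u-1}}\|^2$ and $\mathbb E\|\hat x_u-x^*_{s_{u-1}}\|^2$.

The case $W=1$ is a last-iterate guarantee for all periods after $T$. The supremum over $t$ prevents a policy from moving its exploration just outside the window being scored.

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on $m,n,\Theta_0,\Pi,y^*,\sigma_w$ and, in upper bounds, on the tuning of MSPSA.

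## III. ONLINE LEARNING FOR QUADRATIC REGULATION

We first bound the window regret of MSPSA and of a truncated variant. We then show that no policy improves on these bounds.

### A. Optimal Solution Under Known Model and Regret

By compactness, there are constants $0<\lambda\le\bar\lambda$ such that every $\ell_j$ is a quadratic with Hessian eigenvalues in $[2\lambda,2\bar\lambda]$. The same holds for $\mathcal J(i,\cdot)$, so

$$\lambda\,\bar{\mathcal E}^\mu_{T,W}\le\bar{\mathcal R}^\mu_{T,W}\le\bar\lambda\,\bar{\mathcal E}^\mu_{T,W}.\tag{2}$$

Put $\zeta_i(j)=\nabla\ell_j(x_i^*)$. Optimality of $x_i^*$ and compactness give a constant $Z>0$ such that

$$\sum_jp_{ij}\zeta_i(j)=0,\qquad\|\zeta_i(j)\|\le Z.\tag{3}$$

### B. MSPSA and a Truncated Variant

MSPSA [1] runs one copy of Spall's algorithm [2] for each state $i$, from a fixed point $\hat x_{i,1}\in\Pi$. After visits $2l-1$ and $2l$ to $i$, it applies the inputs $\hat x_{i,l}+c_l\Delta_{i,l}$ and $\hat x_{i,l}-c_l\Delta_{i,l}$, and observes the costs $d^+_{i,l}$ and $d^-_{i,l}$. It then sets

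$$\hat x_{i,l+1}=\big(\hat x_{i,l}-a_lG_{i,l}\big)_\Pi,\qquad G_{i,l}=\frac{d^+_{i,l}-d^-_{i,l}}{c_l}\,\bar\Delta_{i,l}.$$

Here $(\cdot)_\Pi$ is Euclidean projection and $\bar\Delta$ is the coordinatewise reciprocal of $\Delta$. The perturbation coordinates are i.i.d., symmetric, and bounded, and their reciprocals have finite variance. The gains are $a_l=\gamma/(\nu+l)$ and $c_l=\gamma'/(\nu'+l)^{1/4}$, with $\gamma,\gamma'>0$ and integers $\nu,\nu'\ge0$. We use the same tuning in all states.

The truncated variant MSPSA$(H)$ has an integer parameter $H\ge1$. After each of the first $4H$ visits to $i$, it acts as above with the constant gain $c_l=\gamma'$. When $i$ is observed and has had $N$ earlier visits, it reports the estimate $\hat x_{i,M+1}$, where $M=\min\{H,\lfloor N/4\rfloor\}$. Once $N\ge4H$, it uses this estimate as its input. Our constants do not depend on $H$.

### C. Regret Analysis for MSPSA

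We begin with the auxiliary bound on killing times.

**Lemma 1.** *Let $Q$ be a substochastic matrix on at most $K$ states, with diagonal entries at least $\delta$. Let $\tau\ge1$ be the step at which the corresponding chain is killed. For every initial state and every $t\ge T$,*

$$\Pr(t\le\tau<t+W)\le96\,\frac WT\left(\sqrt K+\frac K{W+\sqrt{\delta T}}\right).$$

*Proof:* See Appendix.

Let $N_t$ be the number of times $u<t$ with $s_u=s_t$. Let $j_1,\dots,j_{N_t}$ be the states that immediately followed those visits. Define

$$\bar\zeta_t=\frac1{N_t}\sum_{a=1}^{N_t}\zeta_{s_t}(j_a),\qquad D_t=\max\left\{\frac1{\sqrt{1+N_t}},\ \frac{\|\bar\zeta_t\|}Z\right\}\le1,$$

with $\bar\zeta_t=0$ if $N_t=0$. Thus $D_t$ is large if the current state has few samples or unrepresentative ones.

The second possibility cannot be ignored. Suppose that $i$ is never re-entered once it is left. Then $s_t=i$ forces $j_1=\dots=j_{N_t}=i$, whatever the transition probabilities are. The next lemma controls both possibilities.

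**Lemma 2.** *For every instance in $\mathcal C_{K,\delta}$, every $t\ge T$, and every $\eta\in(0,1]$,*

$$\frac1W\sum_{u=t}^{t+W-1}\Pr(D_u>\eta)\le\frac{C\psi^2}{\eta^2}.$$

*Proof:* See Appendix.

The error of the policy at a given calendar time is bounded in terms of $D_t$.

**Lemma 3.** *Let Assumption 1 hold and let $t\ge0$.*

*(i) If $\gamma\ge1/(8\lambda)$, then MSPSA satisfies $\mathbb E\|x_{t+1}-x^*_{s_t}\|^2\le C\,\mathbb ED_t$.*

*(ii) If $\gamma\ge1/(2\lambda)$, then MSPSA$(H)$ satisfies $\mathbb E\|\hat x_{t+1}-x^*_{s_t}\|^2\le C(\mathbb ED_t^2+1/H)$.*

*Proof:* See Appendix.

The condition in (i) is the step-size condition of [1], imposed uniformly over the class.

**Theorem 1.** *Under Assumption 1, if $\gamma\ge1/(8\lambda)$, then for all $K,T,W,\delta$,*

$$\bar{\mathcal E}^{\mathrm{MSPSA}}_{T,W}\le C\psi,\qquad\bar{\mathcal R}^{\mathrm{MSPSA}}_{T,W}\le C\psi .$$

*Proof:* By Lemma 2, the window average of $\mathbb ED_u$ is at most $\psi+\int_\psi^1C\psi^2\eta^{-2}\,d\eta\le C\psi$. Apply Lemma 3(i) and (2). ∎

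A larger regret budget allows a better estimate.

**Theorem 2.** *Under Assumption 1, let $\gamma\ge1/(2\lambda)$, $\rho\in[\psi,1]$, and $H=\lceil\rho/\psi^2\rceil$. Then $\mu=\mathrm{MSPSA}(H)$ satisfies*

$$\bar{\mathcal R}^\mu_{T,W}\le C\rho,\qquad\hat{\mathcal E}^\mu_{T,W}\le C\psi^2\left(\frac1\rho+\log\frac e\psi\right).$$

*Proof:* By Lemma 2, the window average of $\mathbb ED_u^2$ is at most $\psi^2+\int_\psi^12C\psi^2\eta^{-1}d\eta\le C\psi^2\log(e/\psi)$. Lemma 3(ii) gives the second claim.

The input is bounded, and it equals the estimate unless $N_u<4H$. That event implies $D_u>(5H)^{-1/2}$, so the window average of its probability is at most $CH\psi^2\le C\rho$. Hence $\bar{\mathcal E}^\mu_{T,W}\le\hat{\mathcal E}^\mu_{T,W}+C\rho$. Both $\psi^2/\rho$ and $\psi^2\log(e/\psi)$ are at most $\psi\le\rho$, so (2) gives the first claim. ∎

### D. A Lower Bound on the Window Regret

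The lower bound uses a chain with many states whose early visits fall in a small, fixed set of times. A policy can learn about those states only at those times, and its regret is limited in every window that covers them.

Call $j$ a successor of $i$, and $i$ a predecessor of $j$, if the transition from $i$ to $j$ has positive probability. The case $i=j$ is included.

**Lemma 4.** *Let $K\ge6$. There is a chain $(\tilde s_t)$ with at most $K/2$ states and $\tilde p_{ii}\ge2\delta$, a nonempty set $\mathcal M$ of marked states not containing $\tilde s_0$, an integer $k\ge1$, and a set of times $\mathcal T$, with the following properties.*

*(a) No state has two marked successors. Each marked state $j$ has $\tilde p_{jj}\le1/2$ and exactly one predecessor $j^-\ne j$, and $\tilde p_{j^-j}\ge1/2$.*

*(b) For $j\in\mathcal M$, let $\mathcal G_j$ be the event that $j$ is entered from $j^-$ at least $k$ times, and that every time $t$ with $\tilde s_t=j$, up to and including the $k$th entrance, is in $\mathcal T$. Then $\Pr(\mathcal G_j)\ge1/32$.*

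*(c) The set $\mathcal T$ is covered by $J$ windows $\{t+1,\dots,t+W\}$ with $t\ge T$, where $JW\le Ck|\mathcal M|$ and $k\le C/\psi^2$.*

*Proof:* See Section V.

These chains give a trade-off between input error and estimation error. Together with (2), it shows that Theorem 2 is optimal.

**Theorem 3.** *Under Assumptions 1 and 2, for $K\ge6$, every policy $\mu$ satisfies*

$$\hat{\mathcal E}^\mu_{T,W}\ge c\,\psi^2\left(\frac1{\bar{\mathcal E}^\mu_{T,W}}+\log\frac e\psi\right).$$

*This holds even if the policy is given $T$, $W$, the transition matrix, and the noise laws.*

*Proof:* See Appendix.

**Theorem 4.** *Under the conditions of Theorem 3, every policy $\mu$ satisfies*

$$\bar{\mathcal E}^\mu_{T,W}\ge c\psi,\qquad\bar{\mathcal R}^\mu_{T,W}\ge c\psi .$$

*Consequently, $c\psi\le\inf_\mu\bar{\mathcal R}^\mu_{T,W}\le C\psi$.*

*Proof:* Take $\hat x_t=x_t$ in Theorem 3 to get $(\bar{\mathcal E}^\mu_{T,W})^2\ge c\psi^2$. Then use (2) and Theorem 1. ∎

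Solving (1) for $T$ with $W=1$ gives the time needed to reach a given accuracy.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $K\ge6$, and let $\varepsilon>0$ be below a sufficiently small constant. The least $T$ for which some policy has $\bar{\mathcal R}^\mu_{T,1}\le\varepsilon$ is $\Theta(K^2/\varepsilon^2)$ if $\delta=0$, and $\Theta(K^{3/2}/\varepsilon^2)$ if $\delta=1/4$.*

In comparison, the average regret of MSPSA is below $\varepsilon$ after $O(K/\varepsilon^2)$ periods [1].

## IV. ONLINE LEARNING FOR REVENUE MAXIMIZATION

Here $m=n$ and $\ell_j(x)=-x^\top(A_jx+b_j)$. In Assumption 1, we require $A+A^\top$ to be negative definite on $\Theta_0$, and we replace the fourth-moment bound by the variance bound $\sigma_w^2$. The Hessians $-(A_j+A_j^\top)$ again have eigenvalues in an interval $[2\lambda,2\bar\lambda]$ with $\lambda>0$.

**Theorem 5.** *With these changes, Theorems 1–4 and Corollary 1 hold for revenue maximization.*

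*Proof:* The upper bounds use the objective only through three facts: each $\ell_j$ is quadratic with the stated Hessian bounds, (3) holds, and the observed cost has bounded second moment at bounded inputs. All three hold here. The lower bounds use the objective only through the Hessian bounds and identities (8) and (10) in the Appendix, which are verified there for both objectives. ∎

## V. EXAMPLES

We now construct the chains of Lemma 4. The first accounts for the rates $K^{3/4}/\sqrt T$ and $\sqrt{K/W}$, and the second for $K/\sqrt{WT}$. Put $L=\lfloor K/6\rfloor\ge K/12$ and

$$\psi_1^2=\min\left\{1,\frac KW,\frac{K^{3/2}}T\right\},\qquad\psi_2^2=\min\left\{1,\frac{K^2}{T(W+\sqrt{\delta T})}\right\}.$$

Note that $\psi^2\le\psi_1^2+\psi_2^2$.

### A. A Delay Line Followed by a Cycle

The chain starts on a directed path of $L$ states. At each step it advances with probability $L/(2L+2T)$ and otherwise stays. The path leads into a directed cycle of $2L$ states, where the chain advances with probability $1/2$ and otherwise stays. Alternate states of the cycle are marked, and the entry state is unmarked. There are $3L\le K/2$ states, all self-transition probabilities are at least $1/2\ge2\delta$, and (a) holds.

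The time $S$ of entry into the cycle has mean $2L+2T$ and variance at most $(\mathbb ES)^2/L$. The Paley–Zygmund inequality gives $\Pr(S>T)\ge1/8$. Chebyshev's inequality gives $\Pr(|S-\mathbb ES|>4\,\mathbb ES/\sqrt L)\le1/16$. So, with probability at least $1/16$, $S$ lies in a fixed interval $I\subset(T,\infty)$ of length at most $CV$, where

$$V=\max\{K,\,W,\,T/\sqrt K\}=K/\psi_1^2 .$$

Let $k=\lceil V/L\rceil$. The time taken by $k$ laps of the cycle is independent of $S$ and has mean $4Lk$. It is therefore at most $8Lk$ with probability at least $1/2$. Thus (b) holds with $\mathcal T$ the set of integers in $I+[0,8Lk]$.

Since $V\le kL=k|\mathcal M|$, we can cover $\mathcal T$ with $JW\le|\mathcal T|+W\le Ck|\mathcal M|$. Also $k\le24/\psi_1^2$.

### B. Two Cycles with Parallel Branches

Let $U=\lceil W+\sqrt{\delta T}\rceil$, and suppose that $T>K$ and $U\le K/48$. Then $L\ge4U$. Put

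$$R=\lceil T/L\rceil,\qquad B=\min\{R,\lfloor L/(2U)\rfloor\},\qquad k=\lfloor R/B\rfloor .$$

In every state, the chain stays with probability $2\delta$ and otherwise makes a *move*. There are two directed cycles, each with positions $0,\dots,L-1$.

- The chain starts at position $0$ of the first cycle. A move that completes a lap goes to position $0$ of the second cycle with probability $1/R$, and otherwise remains in the first cycle.
- In the second cycle, positions $1,\dots,2U$ are replaced by $B$ parallel branches. A move from position $0$ chooses a branch uniformly. The states at even positions of the branches are marked.

There are at most $2L+2UB\le3L$ states, $|\mathcal M|=BU$, and (a) holds.

Fix a marked state $j$. Let $S_h$ be the time of the $h$th move. Its increments are i.i.d. with mean $\kappa=1/(1-2\delta)\le2$ and variance at most $8\delta$. Consider three independent events.

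1. The number of laps in the first cycle is in $[R,2R)$. This has probability $(1-1/R)^{R-1}\big(1-(1-1/R)^R\big)\ge1/5$.
2. The branch containing $j$ is chosen at least $k$ times in the first $2R$ laps of the second cycle. The expected number of laps needed is $kB\le R$, so this has probability at least $1/2$.
3. The bound $|S_h-\kappa h|\le12U$ holds for all $h\le8T$. By Kolmogorov's maximal inequality, this fails with probability at most $64\delta T/(144U^2)<1/2$.

Suppose that all three occur. The second cycle is entered no earlier than time $RL\ge T$. The first $k$ entrances to $j$ occur within $4R$ laps in total, and $4RL\le8T$. In lap $a$, counted from zero, the chain can be on a branch only during $[S_{aL+1},S_{aL+2U+1})$, which is contained in

$$I_a=[\kappa aL-12U,\ \kappa aL+18U].$$

Hence (b) holds with $\mathcal T$ the set of integers greater than $T$ in $\bigcup_{0\le a<4R}I_a$.

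Since $W\le U$, we can cover $\mathcal T$ with $JW\le128RU\le256\,k|\mathcal M|$. Finally, $k\le\max\{1,4UR/L\}\le C/\psi_2^2$.

### C. Proof of Lemma 4

If $T\le K$, then $\psi=\psi_1$. If $U>K/48$, then $W+\sqrt{\delta T}>K/96$, so $\psi^2\le97\psi_1^2$. In these cases, use the first chain. Otherwise both chains are available, and we use the one with the larger of $\psi_1$ and $\psi_2$. In every case $k\le C/\psi^2$. ∎

## VI. CONCLUSION

For Markov jump affine models with $K\ge6$ observed states and a compact, nondegenerate parameter set, the minimax window regret has the order (1) under both objectives. The mean-square convergence of MSPSA proved in [1] therefore holds at the uniform rate $\min\{1,K/\sqrt T\}$, and no policy can guarantee a better order in all periods after $T$. The trade-off inequality of [1] extends to every window length, where it is tight once a logarithmic term is added.

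These are worst-case statements. The hard chains depend on $T$ and $W$ and start away from equilibrium, so faster rates are not excluded for stationary or rapidly mixing chains. We have not tracked the dependence on the input and output dimensions.

## APPENDIX

### Proof of Lemma 1

We first ignore the condition on the diagonal and prove that, for all $t,W\ge1$,

$$t\Pr(t\le\tau<t+W)\le72W\sqrt K+48K.\tag{4}$$

Let $(X_s)$ be the chain, sent to a cemetery state $\partial$ at time $\tau$. For $u\ge1$, put $F_x(u)=\Pr_x(u\le\tau<u+W)$ and $F_\partial(u)=0$. Then

$$\sum_{u\ge1}F_x(u)\le W,\qquad\sum_{u\ge1}|F_x(u+1)-F_x(u)|\le2.\tag{5}$$

For each $v\ge1$, the process $M^v_s=F_{X_s}(v-s)$, $0\le s<v$, is a martingale.

Fix $t_0$, and let $(x,t)$ maximize $tF_x(t)$ over all states and all $1\le t\le t_0$. It suffices to prove (4) for this pair. Start the chain at $x$ and put $\beta=F_x(t)$, which we may assume positive.

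For $s\le t/2$, maximality gives $0\le M^t_s\le2\beta$. Since $\mathbb EM_s^t=\beta$, it follows that $\Pr(M^t_s\ge\beta/2)\ge1/3$. Define

$$\phi(z)=\min\{1,(4z/\beta-1)_+\}.$$

This function is nondecreasing and $(4/\beta)$-Lipschitz. It vanishes on $[0,\beta/4]$ and equals one on $[\beta/2,\infty)$. Taking $u=t-s$ for $0\le s\le t/2$ gives

$$\sum_{u\ge1}\mathbb E\max_{s\ge0}\phi(F_{X_s}(u))\ge t/6.\tag{6}$$

We now bound the left side of (6) from above. Let $\mathcal N$ be the set of times $s\ge1$ at which a state other than $\partial$ is visited for the first time, so that $|\mathcal N|\le K$. The running maximum can increase only at these times. Therefore

$$\max_s\phi(F_{X_s}(u))\le\phi(F_x(u))+\sum_{s\in\mathcal N}\big|\phi(F_{X_s}(u))-\phi(F_{X_{s-1}}(u))\big|.$$

By (5), each function $\phi(F_y(\cdot))$ is nonzero at no more than $4W/\beta$ points. Put $d_s(u)=\phi(F_{X_s}(u))-\phi(F_{X_{s-1}}(u+1))$. Summing over $u$ and using (5) and (6), we obtain

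$$\frac t6\le\frac{4W}\beta+\frac{8K}\beta+\mathbb E\sum_{s\in\mathcal N}\sum_{u\ge1}|d_s(u)|.$$

The double sum has at most $8KW/\beta$ nonzero terms.

To bound their squares, let $\Phi(z)=\int_0^z\phi$. Then $0\le\Phi(z)\le z$. Since $\phi$ is nondecreasing and $(4/\beta)$-Lipschitz,

$$\Phi(z')-\Phi(z)-\phi(z)(z'-z)\ge\frac\beta8\big(\phi(z')-\phi(z)\big)^2 .$$

Apply this to the increments of $M^v$, noting that $d_s(v-s)=\phi(M^v_s)-\phi(M^v_{s-1})$. The linear terms have mean zero, so

$$\mathbb E\sum_{s=1}^{v-1}d_s(v-s)^2\le\frac8\beta\,\mathbb E\Phi(M^v_{v-1})\le\frac8\beta F_x(v).$$

Summing over $v$ gives $\mathbb E\sum_{s,u\ge1}d_s(u)^2\le8W/\beta$. By the Cauchy–Schwarz inequality, the expected double sum is at most $8W\sqrt K/\beta$. Hence $t\beta\le24W+48K+48W\sqrt K$, which proves (4).

Now let $\delta>0$. Write $Q=\delta I+(1-\delta)Q'$, and let $\tau'$ be the killing time for the substochastic matrix $Q'$. Let $\pi$ be the mass function of the binomial law with parameters $t$ and $1-\delta$. Conditioning on $\tau'$ gives

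$$t\Pr(\tau=t)=\sum_{h\ge1}t\binom{t-1}{h-1}(1-\delta)^h\delta^{t-h}\Pr(\tau'=h)=\sum_h\pi(h)\,h\Pr(\tau'=h).$$

By (4), the sum of $h\Pr(\tau'=h)$ over any interval of $r$ integers is at most $73r\sqrt K+48K$. The sets $\{h:\pi(h)>y\}$ are intervals, and their sizes integrate to one over $y>0$. Integrating over $y$ gives

$$t\Pr(\tau=t)\le73\sqrt K+48K\max_h\pi(h).$$

Fourier inversion gives $\max_h\pi(h)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2t\delta(1-\delta)\omega^2/\pi^2}d\omega\le(\delta t)^{-1/2}$. Summing over the window and combining with (4), we get, for $t\ge T$,

$$\Pr(t\le\tau<t+W)\le\frac WT\left(73\sqrt K+\frac{48K}{\max\{W,\sqrt{\delta T}\}}\right).$$

For $\delta=0$, this follows from (4) alone. The lemma follows. ∎

### Proof of Lemma 2

Fix a state $i$ and put $\alpha=\eta/\sqrt n\le1$. Consider the $2n+1$ functions

$$g(j)=-\alpha^2\qquad\text{and}\qquad g(j)=\pm\alpha\,[\zeta_i(j)]_r/Z-\alpha^2,\quad r=1,\dots,n.$$

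If $s_u=i$ and $D_u>\eta$, then either $N_u<\eta^{-2}$ or some coordinate of $\bar\zeta_u/Z$ exceeds $\alpha$ in absolute value. In both cases, one of these functions satisfies $\sum_{a\le N_u}g(j_a)\ge-1$.

Each $g$ is at least $-2$. By (3) and Hoeffding's lemma,

$$\sum_jp_{ij}e^{g(j)}\le e^{-\alpha^2/2}\le1-\alpha^2/3 .$$

Let $Q$ be $P$ with row $i$ replaced by $(p_{ij}e^{g(j)})_j$. This matrix is substochastic, has diagonal entries at least $e^{-2}\delta$, and kills the chain at $i$ with probability at least $\alpha^2/3$. Multiplying transition probabilities along paths gives

$$Q^u(s_0,i)=\mathbb E\Big[\mathbf 1\{s_u=i\}\exp\sum_{a\le N_u}g(j_a)\Big].$$

With $\tau$ the killing time of $Q$, it follows that

$$\Pr\Big(s_u=i,\ \sum_{a\le N_u}g(j_a)\ge-1\Big)\le e\,Q^u(s_0,i)\le\frac{3e}{\alpha^2}\Pr(\tau=u+1).$$

Sum over $u=t,\dots,t+W-1$. The resulting probability for $\tau$ is at most one, and it is also bounded by Lemma 1 with $e^{-2}\delta$ in place of $\delta$. Summing over $g$ and $i$ gives

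$$\frac1W\sum_{u=t}^{t+W-1}\Pr(D_u>\eta)\le\frac C{\eta^2}\min\left\{\frac KW,\ \frac KT\left(\sqrt K+\frac K{W+\sqrt{\delta T}}\right)\right\}.$$

The left side is also at most $1\le\eta^{-2}$. ∎

### Proof of Lemma 3

Condition on $s_t=i$, on $N_t=N$, and on the multiset $\{j_1,\dots,j_N\}$. This fixes $\bar\zeta=\bar\zeta_t$ and $D_t$. All expectations in this proof are conditional, and the lemma follows by averaging.

The path up to time $t$ ends with $N$ complete excursions from $i$. Permuting them preserves the length of the path, its probability, and the conditioning event. Hence $(j_1,\dots,j_N)$ is a uniformly random ordering of the multiset. Given the path, the noises in the corresponding periods are independent with laws $f_{j_a}$, and the perturbations keep their original law.

Let $2l\le N$. Let $\mathcal H_l$ be generated by the first $2l-2$ successors, their noises, and $\Delta_{i,1},\dots,\Delta_{i,l-1}$. Then $e_l=\hat x_{i,l}-x_i^*$ is $\mathcal H_l$-measurable.

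The difference $\ell_j(x+c\Delta)-\ell_{j'}(x-c\Delta)$ equals $c\Delta^\top(\nabla\ell_j(x)+\nabla\ell_{j'}(x))$ plus terms that are even in $\Delta$. By symmetry, and since $\mathbb E\bar\Delta\Delta^\top=I$,

$$\mathbb E[G_{i,l}\mid\mathcal H_l,j_{2l-1},j_{2l}]=\nabla\ell_{j_{2l-1}}(\hat x_{i,l})+\nabla\ell_{j_{2l}}(\hat x_{i,l}).$$

The inputs are bounded, so the moment assumptions give $\mathbb E\|G_{i,l}\|^2\le C/c_l^2$. The Hessian bound gives

$$e_l^\top\nabla\ell_j(\hat x_{i,l})\ge2\lambda\|e_l\|^2+e_l^\top\zeta_i(j).$$

Given $\mathcal H_l$, both $\zeta_i(j_{2l-1})$ and $\zeta_i(j_{2l})$ have mean equal to the average of the remaining $N-2l+2$ values. That average is the mean of a sample drawn without replacement. Its root mean square norm is therefore at most

$$z_l=\|\bar\zeta\|+Z/\sqrt{N-2l+2}.$$

Put $\epsilon_l=\mathbb E\|e_l\|^2\le(\operatorname{diam}\Pi)^2$. Projection does not increase the distance to $x_i^*$. Expanding the square and using the Cauchy–Schwarz inequality gives

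$$\epsilon_{l+1}\le(1-8\lambda a_l)\epsilon_l+4a_lz_l\sqrt{\epsilon_l}+Ca_l^2/c_l^2.\tag{7}$$

*(i)* Let $M=\lfloor N/2\rfloor$. Since $8\lambda\gamma\ge1$, multiplying (7) by $\nu+l$ gives

$$(\nu+l)\epsilon_{l+1}\le(\nu+l-1)\epsilon_l+C\big(\|\bar\zeta\|+(N-2l+2)^{-1/2}+l^{-1/2}\big).$$

Summing over $l\le M$ yields $\epsilon_{M+1}\le C(\|\bar\zeta\|+(M+1)^{-1/2})\le CD_t$. This bound is trivial if $M=0$. The input is $x_{t+1}=\hat x_{i,M+1}\pm c_{M+1}\Delta_{i,M+1}$, and $c_{M+1}^2\le CD_t$. This proves (i).

*(ii)* Let $M=\min\{H,\lfloor N/4\rfloor\}$. For $l\le M$, we have $N-2l+2\ge l$. Use $4z_l\sqrt{\epsilon_l}\le4\lambda\epsilon_l+z_l^2/\lambda$, $4\lambda\gamma\ge2$, and $c_l=\gamma'$ in (7) to get

$$\epsilon_{l+1}\le\Big(1-\frac2{\nu+l}\Big)\epsilon_l+\frac C{\nu+l}\Big(\|\bar\zeta\|^2+\frac1l\Big).$$

Multiply by $(\nu+l)(\nu+l-1)$ and sum over $l\le M$. The terms in $\epsilon_l$ telescope, and we obtain $\epsilon_{M+1}\le C(\|\bar\zeta\|^2+1/(M+1))$. This bound is trivial if $M\le1$. Since $1/(M+1)\le1/H+4/(N+1)$, (ii) follows. ∎

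### Proof of Theorem 3

Write $\bar{\mathcal E}$ and $\hat{\mathcal E}$ for the two worst-case errors. Take the chain of Lemma 4, the point $(A,b)$ and input $x^0$ of Assumption 2, and noise $N(0,\sigma^2I)$ with $\sigma=\sigma_w/2$. We prove the two terms of the bound separately. Each part uses a family of instances with a common transition matrix and noise law, so these may be revealed to the policy.

*The term $\psi^2/\bar{\mathcal E}$.* We may assume $\bar{\mathcal E}<\infty$. Let the state be $s_t=(\tilde s_t,\omega_t)$, where $\omega_0=1$ and the later $\omega_t$ are independent fair signs. This chain has at most $K$ states and self-transition probabilities at least $\delta$.

For $v\in\{0,1\}^{\mathcal M}$, with $v_j=0$ at unmarked states, let the mean output in state $(j,\omega)$ be

$$Ax+b+\omega r+\epsilon\,v_j\mathbf 1\{\omega=1\}\,\Gamma(x-x^0).$$

The vector $r$ and the matrix $\Gamma$, of operator norm one, are fixed as follows.

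- For regulation, choose a small $r$ with $Ax^0+b+r-y^*\ne0$ and with $(A,b\pm r)$ in the interior of $\Theta_0$. Choose $\Gamma$ such that $g=\Gamma^\top(Ax^0+b+r-y^*)\ne0$.
- For revenue maximization, move $b$ slightly if necessary so that $x^0\ne0$. Take $r=0$, $\Gamma=I$, and $g=-x^0/2$.

The stage cost after $(i,\omega)$ does not depend on $\omega$, so we index it by $i$. If $i$ has a marked successor $j$, direct differentiation gives, for both objectives,

$$\nabla_x\mathcal J(i,x^0)=\epsilon\,v_j\,\tilde p_{ij}\,g.\tag{8}$$

If $i$ has no marked successor, this gradient is zero. There is thus a constant $\epsilon_0>0$ such that all these instances are in $\mathcal C_{K,\delta}$ for $\epsilon\le\epsilon_0$. By (8) and the Hessian bounds:

- if $v_j=0$, every predecessor of $j$ has optimal input $x^0$;
- if $v_j=1$, then $\|x^*_{j^-}-x^0\|\ge\epsilon\|g\|/(4\bar\lambda)$.

For $j\in\mathcal M$, define

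$$Y_j=\sum_{t\in\mathcal T}\mathbf 1\{\tilde s_t=j\}\,\|x_t-x^*_{s_{t-1}}\|^2,$$

and define $\hat Y_j$ in the same way with $\hat x_t$. By Lemma 4(c), every instance satisfies

$$\sum_j\mathbb EY_j\le Ck|\mathcal M|\,\bar{\mathcal E},\qquad\sum_j\mathbb E\hat Y_j\le Ck|\mathcal M|\,\hat{\mathcal E}.\tag{9}$$

Fix $j$, the other coordinates of $v$, and a whole state path in $\mathcal G_j$. Let $t_1<\dots<t_k$ be the first $k$ entrance times to $j$. Let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws of the policy's randomization and the outputs up to time $t_k$, under $v_j=0$ and $v_j=1$.

The two output models differ only at times with $\tilde s_t=j$. Up to $t_k$, all such times are in $\mathcal T$, and under $\mathbb P_0$ the optimal input at each of them is $x^0$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\epsilon^2}{2\sigma^2}\mathbb E_0Y_j .$$

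For any two points $z_0,z_1$ and any estimate $\hat z$,

$$\mathbb E_0\|\hat z-z_0\|^2+\mathbb E_1\|\hat z-z_1\|^2\ge\tfrac12\|z_0-z_1\|^2\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).$$

Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2+\mathrm{KL}/4$. At each of $t_1,\dots,t_k$ the previous state is $j^-$, so

$$\mathbb E_0\hat Y_j+\mathbb E_1\hat Y_j\ge ck\epsilon^2\Big(\frac12-\frac{\epsilon^2}{8\sigma^2}\mathbb E_0Y_j\Big).$$

The law of the state path does not depend on $v$. Integrate over paths in $\mathcal G_j$ and average over uniform $v$. Since $Y_j$ and $\hat Y_j$ are nonnegative, this gives

$$2\,\mathbb E\hat Y_j\ge ck\epsilon^2\Big(\frac1{64}-\frac{\epsilon^2}{4\sigma^2}\mathbb EY_j\Big).$$

Sum over $j$ and use (9). There are constants $c_1,C_1>0$ such that

$$\hat{\mathcal E}\ge c_1\epsilon^2\big(1-C_1\epsilon^2k\,\bar{\mathcal E}\big)\qquad\text{for all }0<\epsilon\le\epsilon_0 .$$

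Choose $\epsilon^2=\min\{\epsilon_0^2,\,1/(2C_1k\bar{\mathcal E})\}$. Since $k\le C/\psi^2$, we get $\hat{\mathcal E}\ge c\min\{1,\psi^2/\bar{\mathcal E}\}$.

This holds for every choice of estimates. Taking $\hat x_t=x_t$ shows that $\bar{\mathcal E}\ge c\psi\ge c\psi^2$. The minimum can therefore be dropped, and $\hat{\mathcal E}\ge c\psi^2/\bar{\mathcal E}$ for the original estimates.

*The term $\psi^2\log(e/\psi)$.* Now use the chain $(\tilde s_t)$ itself. Give unmarked states the parameters $(A,b)$, and give each marked state $j$ the parameters $(A,b+u_jh)$. Here $h$ is a fixed unit vector with $A^\top h\ne0$. The $u_j$ are independent, with density proportional to $\cos^2(\pi u/(2\epsilon_1))$ on $[-\epsilon_1,\epsilon_1]$. For a small constant $\epsilon_1$, all these instances are in $\mathcal C_{K,\delta}$. Moreover,

$$x^*_{j^-}=x^0-\tilde p_{j^-j}\,u_j\,h',\tag{10}$$

where $h'=(A^\top A)^{-1}A^\top h$ for regulation and $h'=(A+A^\top)^{-1}h$ for revenue maximization. In both cases $h'\ne0$.

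We use the scalar van Trees inequality [15]. For a regular model with Fisher information $I(u)$, and an absolutely continuous prior that vanishes at the ends of its interval and has Fisher information $I_0$, every estimator has Bayes MSE at least $1/(I_0+\mathbb EI(u))$. Our prior has $I_0=\pi^2/\epsilon_1^2$.

Fix a path in $\mathcal G_j$ and the parameters other than $u_j$. Let $n_a$ be the number of periods spent in $j$ before the $a$th entrance time $t_a$. The parameter $u_j$ enters the data available for $\hat x_{t_a}$ only as a Gaussian location shift in these $n_a$ periods. Its Fisher information is $n_a/\sigma^2$, whatever the inputs are. By (10), the conditional Bayes MSE of $\hat x_{t_a}$ is at least $c/(1+n_a)$.

Each sojourn in $j$ has mean length at most two, so $\mathbb E[\mathbf 1_{\mathcal G_j}(1+n_a)]\le2a$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\frac{\mathbf 1_{\mathcal G_j}}{1+n_a}\ge\frac{\Pr(\mathcal G_j)^2}{2a}\ge\frac ca .$$

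Summing over $a\le k$ gives $\mathbb E\hat Y_j\ge c\log(1+k)$. Inequality (9) holds for this family too, so $\hat{\mathcal E}\ge c\log(1+k)/k$. The function $\log(1+k)/k$ is decreasing and $k\le C/\psi^2$. Hence $\hat{\mathcal E}\ge c\psi^2\log(e/\psi)$.

Averaging the two lower bounds proves the theorem. ∎
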